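# Polylogarithmic Communication for Cooperative Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $s$ servers that play the same $n$-armed adversarial bandit for $T$ days. A server acting alone has average regret $\Theta(\sqrt{n/T})$. Sharing observations lowers this to $\tilde\Theta(\sqrt{(1+n/s)/T})$, but the known protocols pay for the improvement with communication linear in $T$. We show that, against an oblivious adversary, every server can attain the cooperative rate up to logarithmic factors with only $O(\log(nsT)\log s)$ rounds of communication. Our protocol sends $\tilde O(s)$ bits in the message-passing model and polylogarithmically many bits in the broadcast model, over the entire horizon. We also prove lower bounds within one logarithmic factor of our numbers of rounds and messages, and show that no protocol with a fixed communication schedule has a comparable guarantee. The main tool is the exponential scaling of Jia et al. (2024), which we turn from an estimator into a stopping rule.

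## 1 Introduction

In the adversarial bandit problem, a learner pulls one of $n$ arms on each of $T$ days and sees the cost of that arm only. Its *regret* is the amount by which its average cost exceeds that of the best arm in hindsight. The optimal regret is $\Theta(\sqrt{n/T})$ (Auer et al., 2002; Audibert and Bubeck, 2009).

Several learners facing the same costs can divide the exploration. If $s$ servers each pull one arm per day and pool what they see, the optimal regret per server is $\tilde\Theta(\sqrt{(1+n/s)/T})$ (Seldin et al., 2014; Cesa-Bianchi et al., 2016). We call this the *cooperative rate*. As an example, consider replicas of a service that each forward traffic to one of $n$ providers. The quality of the providers changes arbitrarily over time, and a replica measures only the provider it uses.

For i.i.d. costs, cooperation is known to be cheap: $O(s\log(sn))$ communication suffices, whatever the horizon (Wang et al., 2020). Such protocols discard bad arms permanently, which is not possible under adversarial costs. The known adversarial protocols communicate every day. One can instead communicate every $d$ days and treat the missing observations as delayed, but the resulting regret bound is $\tilde O(\sqrt{(d+n/s)/T})$. The number of rounds at the cooperative rate is then still linear in $T$.

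This leaves the following question. *How much communication does the cooperative rate require when the costs are adversarial?* To our knowledge, no bound sublinear in $T$ was known.

We answer the question up to logarithmic factors. Tables 1 and 2 summarize the results, with $\sigma=\min\{s,n\}$ and $\Lambda=\Theta(\log(nsT))$.

**Table 1: Upper bounds.** Ours hold for all servers simultaneously, with probability $1-1/\mathrm{poly}(nsT)$.

| | Regret | Rounds | Message-passing | Broadcast |
|---|---|---|---|---|
| No cooperation | $O(\sqrt{n/T})$ | $0$ | $0$ | $0$ |
| Daily sharing | $O(\sqrt{(1+n/s)\log n/T})$ | $T$ | $O(sT)$ messages | $O(sT)$ messages |
| This work | $O(\sqrt{(\Lambda+n/s)\Lambda^3/T})$ | $O(\Lambda\log\sigma)$ | $O(s\Lambda\log\sigma)$ words | $O(\Lambda\log^2\sigma)$ words |

**Table 2: Lower bounds** for expected regret $\rho\sqrt{(1+n/s)/T}$, where $1\le\rho\le\sigma^{1/4}$, $T\ge n\sigma$, and $\sigma$ exceeds an absolute constant.

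| | Rounds | Message-passing |
|---|---|---|
| Any protocol | $\Omega(\log\sigma)$ | $\Omega(s\log\sigma)$ messages |
| Fixed schedule | $\Omega(\sigma/\rho^2)$ | – |

Our starting point is a device that Jia et al. (2024) use for the distributed experts problem. They divide local quantities by independent exponential variables. This turns a sum over servers into a maximum, which only a few servers need to report. They do this each day to estimate that day's costs.

We apply the scaling to the *weights* of the arms and hold it fixed over a long period. A server speaks only when one of its scaled weights crosses a threshold. Silence then certifies that a sum of weights, which no party knows, is still small. Moreover, the few arms that do get reported include one that keeps outperforming after it is reported. All servers profit from that arm, and the profit pays for less frequent communication later.

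## 2 Related Work

**Distributed experts.** Jia et al. (2024) and Woodruff and Zhou (2026) study a coordinator that chooses among experts whose costs are aggregated across servers. Kanade et al. (2012) study a model in which one server predicts each day and sees that day's entire cost vector. These are full-information problems. Appendix C gives a closer comparison.

**Cooperative adversarial bandits.** The model goes back to Awerbuch and Kleinberg (2008). Cesa-Bianchi et al. (2016) bound the average regret on a communication graph, and Bar-On and Mansour (2019) bound the regret of each agent. Yi and Vojnović (2023) and Qiu et al. (2026) allow the costs to differ between agents. These works study the effect of the network and allow communication every day. Gan (2026) obtains square-root regret in a model with collisions, using a number of exchanges that grows as $\sqrt T$.

**Cooperative stochastic bandits.** Hillel et al. (2013) study best-arm identification with few rounds. Wang et al. (2020) obtain near-optimal regret with $O(s\log(sn))$ communication and prove an $\Omega(s)$ lower bound. Our result shows that oblivious adversarial costs also need only $\tilde O(s)$ communication.

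**Playing few experts.** A recent preprint (*A Few Experts Suffice*, 2026) shows that a single learner in the experts problem can have regret $\tilde O(1/\sqrt T)$ against an oblivious adversary while following only polylogarithmically many distinct experts. That statement suggested the short public list of arms in our protocol. We do not use the result itself.

**Other tools.** Exponential scaling has a long history in sketching (Cohen, 1997; Andoni, 2017). Our local estimates use implicit exploration (Kocák et al., 2014; Neu, 2015). The statistic they track is the cumulative sum of Page (1954), started above zero.

## 3 Preliminaries and Notation

Let $n,s,T\ge2$, and let $\delta\in(0,1)$ be a failure probability. We write
$$\sigma=\min\{s,n\},\qquad \kappa=\lceil n/s\rceil,\qquad \Lambda=10\ln(nsT/\delta),\qquad G=\sqrt{(\kappa+\Lambda)T\Lambda}.$$
A word has $O(\Lambda)$ bits, and $\tilde O$ hides powers of $\Lambda$.

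### 3.1 Cooperative Adversarial Bandits

An oblivious adversary fixes cost vectors $l^1,\dots,l^T\in[0,1]^n$ in advance. On day $t$, each server $j$ pulls an arm $I_j^t$, pays its cost, and observes only that cost. Several servers may pull the same arm. The regret of server $j$ is
$$R_j=\frac1T\Big(\sum_{t=1}^T l^t_{I_j^t}-\min_{i\in[n]}\sum_{t=1}^T l_i^t\Big).$$

Communication takes place on the *nights* between days, including the night before day 1, and any party may start it. A *round* is a night on which something is sent. A protocol has a *fixed schedule* if its rounds are specified in advance.

**Message-passing model.** Each server has a private channel to a coordinator. Telling something to every server takes $s$ messages.

**Broadcast model.** Everyone sees every message. The servers may take turns in a publicly random order, and passing one's turn is free.

## 4 Proposed Algorithms

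### 4.1 Overview

Each arm has one *owner*, and each server owns at most $\kappa$ arms. The owner of arm $i$ keeps a private weight $w_i$. Time is divided into *epochs*, each run at a *scale* $a$.

An epoch starts by drawing a *champion* $J$ with probability proportional to its weight. Each owner privately tracks how its arms perform against $J$. It *announces* an arm when the arm's exponentially scaled weight crosses a public threshold. Every server runs a small bandit algorithm on the champion and the announced arms. The epoch ends when some arm has gained about $2a$ on the champion after being announced.

The analysis shows three things about an epoch:

1. The expected number of announcements is constant.
2. The total regret of any server to arm $i$ is at most about $a$ times the change in $\ln w_i$.
3. The logarithm of the total weight drifts *down* by a constant.

After $O(\Lambda)$ epochs, every server is therefore ahead of every arm by $\Omega(a\Lambda)$. This lead covers the worst case at scale $2a$, so the scale can be doubled. After $O(\log\sigma)$ doublings, the lead is large enough for the servers to finish alone.

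Throughout, $\varepsilon=1/200$ and $C$ is a sufficiently large absolute constant. We assume $CG<T$, since otherwise our regret bound holds for any strategy, with no communication.

### 4.2 Monitoring an Arm

Number the days of an epoch $1,2,\dots$, and let time $t$ mean the night after day $t$. Define
$$S_i(u,t)=\sum_{v=u+1}^t(l_J^v-l_i^v),\qquad x_i(0)=a,\qquad x_i(t)=\max\{0,\;x_i(t-1)+l_J^t-l_i^t\}.$$

The owner of $i$ keeps an estimate $\hat x_i$, with $\hat x_i(0)=a$. It cannot afford to pull a bad arm often, so its sampling rate depends on the estimate. Let
$$\gamma=\sqrt{\frac{\Lambda}{\kappa T}},\qquad \varphi(x)=\min\Big\{\frac{\varepsilon}{\kappa},\ \gamma(e^{\gamma x}-1)\Big\}\quad(x\ge0),\qquad q_i^t=\varphi(\hat x_i(t-1)).$$
On day $t$, each server independently takes exactly one of the following actions.

- **Follow**, with probability $1-2\varepsilon$: call the follower of Section 4.3.
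- **Reference**, with probability $\varepsilon$: pull $J$.
- **Probe $i$**, with probability $q_i^t$ for each arm $i$ that it owns: pull $i$.
- **Idle**, with the remaining probability: pull $J$.

The server sets $\hat b^t=l_J^t/\varepsilon$ on a reference day, and $\hat b^t=0$ otherwise. It sets $\hat l_i^t=l_i^t/(q_i^t+\gamma)$ if it probes $i$, and $\hat l_i^t=0$ otherwise. It then updates
$$\hat x_i(t)=\max\{0,\;\hat x_i(t-1)+\hat b^t-\hat l_i^t\}.$$
We write $y_i=x_i/a$ and $\hat y_i=\hat x_i/a$.

### 4.3 Following Announced Arms

Let $N=\min\{n,\lceil c_1\Lambda\rceil\}$, where $c_1$ is the absolute constant of Lemma B.3. An epoch has *slots* $0,1,\dots,N$. Slot $0$ always points to $J$. Slot $r\ge1$ points to $J$ until the $r$-th announcement of the epoch, and to the announced arm afterwards.

For $0\le r\le N$ and $0\le u\le T$, *policy* $(r,u)$ plays slot $0$ through day $u$ and slot $r$ afterwards. Each server's *follower* is a private copy of Exp4-IX (Appendix A.2) over these policies. It is restarted in every epoch.

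### 4.4 The Full Protocol

> **Algorithm 1: Epoch$(a,w)$**
>
> 1. The owner of each arm $i$ draws independent $F_i,E_i\sim\mathrm{Exponential}(1)$.
> 2. The servers find $J=\arg\max_i w_i/F_i$. Its owner publishes $J$ and the largest integer power of two $\vartheta$ with $\vartheta\le w_J/(1000F_J)$.
> 3. For $t=0,1,2,\dots$:
>    - If $t\ge1$, play day $t$ and update the estimates as in Section 4.2.
>    - Owners announce each unannounced arm $i$ with $w_ie^{\hat y_i(t)}/E_i\ge\vartheta$.
>    - If $\hat y_i(t)-\hat y_i(u)\ge2$ for some $u\le t$ and some arm $i$ announced at or before time $u$, its owner declares the epoch *complete*.
>    - If the epoch is complete or the horizon has been reached, set $\tau=t$ and leave the loop.
> 4. Owners privately update $w_i\leftarrow w_i\exp(\hat y_i(\tau)-3)$.

In the message-passing model, Step 2 has every owner send its largest scaled weight to the coordinator. In the broadcast model we use the procedure of Jia et al. (2024): the owners go in random order, and an owner speaks only if it beats the current record.

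> **Algorithm 2: Full protocol**
>
> 1. Set $a=CG$.
> 2. While $a<C\sqrt{nT}$, run one *level*: reset all weights to $1$, run Epoch$(a,w)$ $M=\lceil54\Lambda\rceil$ times, and double $a$.
> 3. On the remaining days, each server runs Exp4-IX alone, with the $n$ arms as its policies.

The protocol stops wherever it is when day $T$ ends. Its communication is bounded as follows (see Appendix B.4 for the proof).

**Theorem 4.1.** *With probability at least $1-\delta$, Algorithm 2 uses $O(\Lambda\log\sigma)$ rounds. It sends $O(s\Lambda\log\sigma)$ words in the message-passing model and $O(\Lambda\log^2\sigma)$ words in the broadcast model.*

## 5 Formal Guarantees

### 5.1 Upper Bound

**Theorem 5.1.** *For every oblivious cost sequence, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\max_{j\in[s]}R_j=O\left(\sqrt{\frac{(n/s+\Lambda)\,\Lambda^3}{T}}\right).$$

The proof is in Appendices B.1–B.3. Theorems 4.1 and 5.1 hold on the same event. Since a run never sends more than $\mathrm{poly}(nsT)$ messages, taking $\delta=1/\mathrm{poly}(nsT)$ gives the same bounds on the expected regret, rounds and messages.

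The regret is optimal up to logarithmic factors even among protocols with unlimited communication. The servers together observe at most $s$ costs per day, so the $\Omega(\sqrt{n/(\sigma T)})$ lower bound for prediction with limited advice applies (Seldin et al., 2014). We do not claim that our logarithmic factors are optimal.

### 5.2 Lower Bound

Say that a protocol *has regret $R$* if $\frac1s\sum_j\mathbb E[R_j]\le R$ on every cost sequence. The next two theorems allow messages of any length, shared randomness and unlimited memory.

**Theorem 5.2.** *Let $R\ge n/T$, and suppose that*
$$L=\left\lfloor\log_{16}\frac{\sqrt{n/T}}{512R}\right\rfloor\ge1.$$
*Any protocol with regret $R$ uses at least $L/5$ rounds in expectation on some cost sequence. In the message-passing model, it sends at least $sL/5$ messages in expectation on some cost sequence.*

**Theorem 5.3.** *If a protocol has a fixed schedule of $B$ rounds and $T\ge n(B+1)$, then its regret is $\Omega\big(\sqrt{n/((B+1)T)}\big)$.*

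Both proofs are in Appendix B.5. Table 2 follows because $n/\sigma\le1+n/s\le2n/\sigma$. In particular, suppose that $T\ge n\sigma$ and that $\sigma$ is at least a sufficiently large fixed power of $\Lambda$. Then the numbers of rounds and of point-to-point messages in Theorem 4.1 are within a factor $O(\Lambda)$ of optimal.

## A Preliminaries

### A.1 Concentration

Call an event *rare* if its probability is at most $e^{-\Lambda}$. We use two standard facts.

- **Ville's inequality.** It is rare that a nonnegative supermartingale started at $1$ ever exceeds $e^\Lambda$.
- **The maximal Azuma inequality.** It is rare that a martingale started at $0$, with at most $T$ increments of absolute value at most $b$, ever exceeds $b\sqrt{2T\Lambda}$.

Part (a) of the next lemma is a form of the implicit exploration bound of Neu (2015).

**Lemma A.1.** *Let $l,q\in[0,1]$ and $\gamma>0$. Let $\hat l$ equal $l/(q+\gamma)$ with probability $q$, and $0$ otherwise. Then:*

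*(a) $\mathbb E e^{\gamma\hat l}\le e^{\gamma l}$.*

*(b) If $q>0$, then $\mathbb E e^{-\gamma\hat l}\le e^{-\gamma l+2\gamma^2/q}$.*

*Proof.* Part (a) is trivial if $q=0$. Otherwise put $z=\gamma l/q$. Then $\gamma l/(q+\gamma)\le z/(1+z)\le\ln(1+z)$, so $\mathbb Ee^{\gamma\hat l}\le1+qz\le e^{\gamma l}$.

For (b), combine $e^{-x}\le1-x+x^2/2$ for $x\ge0$ with $\mathbb E\hat l\ge l-\gamma/q$ and $\mathbb E\hat l^2\le1/q$. ∎

### A.2 Exp4-IX

Consider $K$ actions and a set $\Pi$ of at most $e^\Lambda$ policies. Each policy is a fixed sequence of actions, and $\Pi$ contains the $K$ constant sequences. The learner is called on some of at most $T$ days. Whether it is called on day $t$, and the costs $c^t\in[0,1]^K$, may depend on anything that precedes its draw on that day.

Let $\eta=\sqrt{\Lambda/(KT)}$, and give each policy initial weight $1$. When called, the learner draws action $r$ with probability $P_r^t$, the fraction of the weight on policies that recommend $r$. It sets $\hat c_r^t=c_r^t/(P_r^t+\eta)$ for the drawn action and $\hat c_r^t=0$ for the others. It then multiplies the weight of each policy $\pi$ by $\exp(-\eta\hat c^t_{\pi(t)})$.

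We include the analysis of Neu (2015) in the form that we need.

**Lemma A.2.** *Outside $|\Pi|$ rare events, the following holds at all times. On the days it was called, the learner's total cost exceeds that of each policy by at most $4\sqrt{KT\Lambda}+2K\Lambda$.*

*Proof.* All sums are over the days called so far. By Lemma A.1(a) and Ville's inequality, we may assume that $\sum_t\hat c^t_{\pi(t)}\le\sum_tc^t_{\pi(t)}+\Lambda/\eta$ for every $\pi$. The standard exponential weights inequality for nonnegative costs gives
$$\sum_{t,r}P_r^t\hat c_r^t\le\sum_t\hat c^t_{\pi(t)}+\frac\Lambda\eta+\frac\eta2\sum_{t,r}P_r^t(\hat c_r^t)^2 .$$
The cost paid on day $t$ is $\sum_r(P_r^t+\eta)\hat c_r^t$, and $P_r^t(\hat c_r^t)^2\le\hat c_r^t$. Hence the excess over $\pi$ is at most
$$\frac{2\Lambda}\eta+\frac{3\eta}2\sum_{t,r}\hat c_r^t\le\frac{2\Lambda}\eta+\frac32K(\eta T+\Lambda).\qquad∎$$

## B Proofs

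In B.1 and B.2 we fix an epoch and condition on everything that happened before it. Constants hidden in $O(\cdot)$ may depend on $\varepsilon$ and $c_1$, but not on $C$. Since $a\ge CG$ and $CG<T$, a large $C$ ensures
$$\gamma\le\varepsilon,\qquad 1/a\le\varepsilon,\qquad \Lambda^2\le G,\qquad \Lambda/\gamma=\kappa\gamma T\le G .$$

### B.1 The Local Procedures

**Lemma B.1 (Monitoring).** *Outside $2nT+s(2T+1)$ rare events, the following hold.*

*(a) $|\hat y_i(t)-y_i(t)|\le\varepsilon$ for every arm $i$ and every $t\le\tau$.*

*(b) On its probe days, each server pays at most $\varepsilon a+O(G)$ more in total than $J$ does.*

*Proof.* Call day $v$ *saturated* for $i$ if $q_i^v=\varepsilon/\kappa$. We apply Azuma's inequality, and Lemma A.1 with Ville's inequality, from each starting time. Outside $2sT+2nT$ rare events, every interval of the epoch then satisfies
$$\Big|\sum_v(\hat b^v-l_J^v)\Big|=O(G),\qquad \sum_v(\hat l_i^v-l_i^v)\le\frac\Lambda\gamma\le G,\tag{1}$$
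$$\sum_{v\text{ saturated}}(l_i^v-\hat l_i^v)\le\frac\Lambda\gamma+\frac{2\kappa\gamma T}{\varepsilon}=O(G).\tag{2}$$

*Part (a).* Unrolling the recursion gives, for $u\le t$,
$$x_i(t)=\max\Big\{x_i(u)+S_i(u,t),\ \max_{u<v\le t}S_i(v,t)\Big\}.\tag{3}$$
The same identity holds for $\hat x_i$ with $\hat S_i(u,t)=\sum_{v=u+1}^t(\hat b^v-\hat l_i^v)$. By (1), $\hat S_i\ge S_i-O(G)$ on every interval. Taking $u=0$ gives $\hat x_i(t)\ge x_i(t)-O(G)$.

For the other direction, let $h=\gamma^{-1}\ln(1+\varepsilon/(\kappa\gamma))$. Then $0<h\le\Lambda/\gamma\le G$, and $\varphi(x)=\varepsilon/\kappa$ for $x\ge h$. If $\hat x_i(t)<h$, then $\hat x_i(t)\le x_i(t)+G$ already.

Otherwise, let $u$ be the smallest time such that $\hat x_i\ge h$ throughout $[u,t]$. The days $u+1,\dots,t$ are saturated, and no truncation at zero occurs on them. By (1) and (2),
$$\hat x_i(t)=\hat x_i(u)+\hat S_i(u,t)\le\hat x_i(u)+S_i(u,t)+O(G).$$
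Either $u=0$ and $\hat x_i(u)=x_i(u)$, or $\hat x_i(u)\le h+1/\varepsilon=O(G)$. In both cases (3) gives $\hat x_i(t)\le x_i(t)+O(G)$. Dividing by $a\ge CG$ proves (a) for large $C$.

*Part (b).* Extend $\varphi$ by zero to negative arguments, and let $\Psi(x)=\int_0^x\varphi$. Then $\Psi\ge0$, $\Psi(\max\{0,x\})=\Psi(x)$, and $\Psi(a)\le\varepsilon a/\kappa$.

The function $\varphi$ is nondecreasing and satisfies $\varphi'\le\gamma(\varphi+\gamma)$ almost everywhere. Since $\gamma\le\varepsilon$, it follows that $\varphi'(\xi)\le e\gamma(\varphi(x)+\gamma)$ for almost all $\xi\le x+1/\varepsilon$. The increment $\hat b^t-\hat l_i^t$ is at most $1/\varepsilon$, so Taylor's formula gives
$$\Psi(\hat x_i(t))-\Psi(\hat x_i(t-1))\le q_i^t(\hat b^t-\hat l_i^t)+2\gamma(q_i^t+\gamma)(\hat b^t-\hat l_i^t)^2 .$$
We have $(q_i^t+\gamma)\hat l_i^t\le1$ and $(q_i^t+\gamma)\hat b^t\le2$, so the last term is at most $2\gamma(\hat l_i^t+2\hat b^t)$.

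The amount paid for probing $i$ on day $t$ is exactly $(q_i^t+\gamma)\hat l_i^t$. Summing over $t\le\tau$,
$$\sum_t(q_i^t+\gamma)\hat l_i^t\le\sum_tq_i^t\hat b^t+\frac{\varepsilon a}\kappa+3\gamma\sum_t\hat l_i^t+4\gamma\sum_t\hat b^t .$$
By (1), the last two terms are $O(\gamma T)$. Now sum over the server's arms and put $Q^t=\sum_iq_i^t\le\varepsilon$. The server's probes cost at most $\sum_tQ^t\hat b^t+\varepsilon a+O(G)$.

Finally, $Q^t\hat b^t$ and $l_J^t\mathbf 1\{t\text{ is a probe day}\}$ both lie in $[0,1]$ and have the same conditional mean $Q^tl_J^t$. One more application of Azuma's inequality per server proves (b). ∎

**Lemma B.2 (Regret in an epoch).** *Suppose that the conclusions of Lemma B.1 hold and that at most $N$ arms are announced. Outside $2s(N+1)(T+1)$ further rare events, the following holds for every server and every arm $i$. The server's cost in the epoch exceeds that of $i$ by at most*
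$$a\big(\hat y_i(\tau)-3+9\varepsilon\big)$$
*if the epoch is complete, and by at most $2a$ more than this otherwise.*

*Proof.* Fix a server. By Lemma A.2, on its follow days it pays at most $O(G)$ more than any policy. Each day is a follow day with conditional probability $1-2\varepsilon$. So by Azuma's inequality, each policy's excess over $J$ on follow days is at most $1-2\varepsilon$ times its excess over $J$ on all days, plus $O(G)$.

Let $D$ be the server's total excess over $J$ in the epoch. Reference and idle days contribute nothing to $D$. Adding Lemma B.1(b) and taking $C$ large, we obtain
$$D\le2\varepsilon a\qquad\text{and}\qquad D\le2\varepsilon a-(1-2\varepsilon)S_{i'}(v,\tau)$$
for every arm $i'$ announced at or before a time $v\le\tau$.

If the epoch is complete, some $i'$ announced by a time $u$ has $x_{i'}(\tau)-x_{i'}(u)\ge(2-2\varepsilon)a$. By (3) and $x_{i'}(u)\ge0$, some $v\in[u,\tau]$ has $S_{i'}(v,\tau)\ge(2-2\varepsilon)a$. Hence $D\le-(2-8\varepsilon)a$.

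The server's excess over arm $i$ is $D+S_i(0,\tau)$. By (3),
$$S_i(0,\tau)\le x_i(\tau)-a\le a(\hat y_i(\tau)-1+\varepsilon),$$
which gives both claims. ∎

### B.2 Exponential Scaling as a Stopping Rule

Let $W=\sum_iw_i$ and $p_i=w_i/W$ at the start of the epoch, and let $W'$ be the total weight after Step 4.

**Lemma B.3.** *There are an absolute constant $c_1$ and random variables $\Gamma>0$ and $A\ge0$, determined by the cost sequence, the past and the draws in Step 1, with the following properties.*

*(a) $\mathbb E\sqrt\Gamma\le e^{-1/8}$.*

*(b) $\Pr(A>c_1z)\le3e^{-z}$ for all $z\ge1$.*

*(c) Whenever the conclusion of Lemma B.1(a) holds, $W'\le e^{4\varepsilon}\Gamma W$ and at most $A$ arms are announced.*

*Proof.* By min-stability of the exponential distribution, $J$ has law $p$, and $F=WF_J/w_J$ is a standard exponential variable. Put $\lambda=W/\vartheta$, so that $1000F\le\lambda\le2000F$. Arm $i$ is announced the first time that
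$$\hat y_i(t)\ge\theta_i,\qquad\text{where }\theta_i=\ln\frac{E_i}{\lambda p_i}.$$

*Definitions.* The costs are fixed in advance. Hence, given $J$ and $F$, the paths $y_i$ are deterministic all the way to the horizon, while the $E_i$ are still independent standard exponentials. This is where obliviousness is used. For all $t$ up to the horizon, let
$$m_i(t)=\max_{v\le t}y_i(v),$$
$$H(t)=\{i:\ y_i(v)-y_i(u)\ge2+2\varepsilon\text{ for some }u\le v\le t\},$$
$$V(t)=\sum_{i\in H(t)}p_ie^{m_i(t)-3}.$$
All three are nondecreasing in $t$. Since $y_i(0)=1$, every arm outside $H(t)$ has $m_i(t)<3+2\varepsilon$.

Call $t$ *quiet* if $\theta_i>m_i(t)-3$ for all $i\in H(t)$. The quiet times form an initial segment $\{0,\dots,t^*\}$. Let $U$ be the set of arms whose path $y_i$ reaches $[2,\infty)$, within the horizon, without first visiting $0$. Write $p(U)=\sum_{i\in U}p_i$, and define
$$\Gamma=p(U)+\frac{1-p(U)}e+V(t^*),\qquad A=\big|\{i:\theta_i\le m_i(t^*)+1\}\big|.$$

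*The tail of $V(t^*)$.* Given $J$ and $F$, a fixed time $t$ is quiet with probability
$$\prod_{i\in H(t)}\exp\big(-\lambda p_ie^{m_i(t)-3}\big)=e^{-\lambda V(t)}.$$
Applying this to the first $t$ with $\lambda V(t)>z$, if there is one, gives
$$\Pr\big(\lambda V(t^*)>z\ \big|\ J,F\big)\le e^{-z}\qquad(z\ge0).\tag{4}$$

*Part (a).* We have $i\in U$ exactly when the partial sums of $l_J^t-l_i^t$ leave $(-a,a)$ and first do so upwards. Exchanging $i$ and $J$ negates these sums. So at most one of the ordered pairs $(i,J)$ and $(J,i)$ has this property, and a pair with $i=J$ does not. Since $J\sim p$, we get $\mathbb E\,p(U)\le1/2$.

By (4),
$$\mathbb E\sqrt{V(t^*)}\le\frac{\sqrt\pi}2\,\mathbb E(1000F)^{-1/2}=\frac{\pi}{2\sqrt{1000}} .$$
Subadditivity and concavity of the square root now give
$$\mathbb E\sqrt\Gamma\le\sqrt{\frac{1+1/e}2}+\frac\pi{2\sqrt{1000}}<0.88<e^{-1/8}.$$

*Part (b).* The event $F>z$ has probability $e^{-z}$. Condition on $J$ and on a value $F\le z$, and let $t_z$ be the last time with $\lambda V(t_z)\le z$. By (4), $t^*\le t_z$ except with probability $e^{-z}$.

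When $t^*\le t_z$, the variable $A$ is at most the number of arms with $E_i\le\lambda p_ie^{m_i(t_z)+1}$. This number is a sum of independent indicators, with mean at most
$$\lambda\big(e^5+e^4V(t_z)\big)\le c'z,\qquad c'=2000e^5+e^4 .$$
By the Chernoff bound, it exceeds $3c'z$ with probability at most $e^{(e-1)c'z-3c'z}\le e^{-z}$. Take $c_1=3c'$.

*Part (c).* We first show that $\tau-1$ is quiet. Suppose instead that some $i\in H(\tau-1)$ has $\theta_i\le m_i(\tau-1)-3$. There are two cases.

- If $\theta_i\le1$, arm $i$ is announced at time $0$. Its path $y_i$ rises by $2+2\varepsilon$ within $[0,\tau-1]$, so $\hat y_i$ rises by at least $2$.
- If $\theta_i>1$, choose $v\le\tau-1$ with $y_i(v)=m_i(\tau-1)$. Then $\hat y_i(v)\ge\theta_i+3-\varepsilon$, so $i$ is announced at some time $u\in[1,v]$. Since $y_i$ moves by at most $\varepsilon$ per day, $\hat y_i(u)\le\hat y_i(u-1)+3\varepsilon<\theta_i+3\varepsilon$. Hence $\hat y_i(v)-\hat y_i(u)\ge2$.

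In both cases the epoch would have ended before time $\tau$, a contradiction. Thus $\tau-1\le t^*$.

For all $t\le\tau$ we have $\hat y_i(t)\le m_i(\tau-1)+2\varepsilon\le m_i(t^*)+1$. So every announced arm is counted by $A$.

It remains to bound the weights. Since $\hat y_i(\tau)\le y_i(\tau-1)+2\varepsilon$,
$$\frac{W'}W\le e^{2\varepsilon}\sum_ip_ie^{y_i(\tau-1)-3}.$$
We split the sum into three groups.

- The arms in $H(\tau-1)$ contribute at most $V(\tau-1)\le V(t^*)$.
- An arm in $U\setminus H(\tau-1)$ has $y_i(\tau-1)<3+2\varepsilon$.
- An arm in neither set has $y_i(\tau-1)<2+2\varepsilon$. Indeed, if its path has not visited $0$, it is still below $2$. If it has visited $0$, it has since risen by less than $2+2\varepsilon$.

Adding the three groups gives $W'/W\le e^{4\varepsilon}\Gamma$. ∎

### B.3 Theorem 5.1

*Proof.* Fix a level with scale $a$, and let $\Gamma_1,\Gamma_2,\dots$ be the variables of Lemma B.3 for its epochs. By Lemma B.3(a), the product $\prod_{r\le k}e^{1/8}\sqrt{\Gamma_r}$ is a supermartingale in $k$. Outside one rare event, we therefore have
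$$\sum_{r\le k}\ln\Gamma_r\le2\Lambda-k/4\qquad\text{for all }k.\tag{5}$$

We exclude the following events:

- the failure of (5) in any level;
- the rare events of Lemmas B.1 and B.2 in any epoch;
- the event $A>c_1\Lambda$ in any epoch, which counts as three rare events;
- the rare events of Lemma A.2 in Step 3 of Algorithm 2;
- the rare events named in B.4.

There are at most $T$ epochs, so the excluded events have total probability at most $100nsT^2e^{-\Lambda}\le\delta$. No arm is announced twice in an epoch, so every epoch now has at most $N$ announcements.

Fix a server and an arm $i$. Consider a level in which $k$ epochs are run, the last of which may be incomplete. The final value of $\ln w_i$ is the sum of $\hat y_i(\tau)-3$ over these epochs. It is at most the logarithm of the final total weight, so Lemma B.3(c) and (5) give
$$\ln w_i\le\ln n+4\varepsilon k+2\Lambda-k/4 .$$
By Lemma B.2, the server's excess over $i$ during the level is at most
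$$a(\ln w_i+9\varepsilon k+2)\le a\big(3\Lambda-k/6\big).$$
Here we used $\ln n+2\le\Lambda$ and $1/4-13\varepsilon\ge1/6$.

Thus every level contributes at most $3a\Lambda$, and a level that runs all $M\ge54\Lambda$ epochs contributes at most $-6a\Lambda$.

We treat Step 3 as a last level, with scale $a\ge C\sqrt{nT}$. By Lemma A.2, it contributes at most
$$\min\{T,\ 4\sqrt{nT\Lambda}+2n\Lambda\}\le6\sqrt{nT\Lambda}\le3a\Lambda .$$

If the horizon ends in the first level, the total excess is at most $3CG\Lambda$. Otherwise, let $2a$ be the scale of the level in which it ends. That level contributes at most $6a\Lambda$, the preceding level at most $-6a\Lambda$, and all earlier levels contribute negative amounts. In either case $R_j\le3CG\Lambda/T$ for every $j$, which is the claimed bound. ∎

### B.4 Theorem 4.1

*Proof.* We have $\sqrt{nT}/G\le\sqrt{n/\kappa}\le\sqrt\sigma$. So there are at most $\lceil\frac12\log_2\sigma\rceil$ levels before Step 3, and at most $M'=O(\Lambda\log\sigma)$ epochs.

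By Lemma B.3(b), in every epoch the conditional expectation of $e^{A/(2c_1)}$ is at most an absolute constant. Multiply these bounds over the epochs and apply Markov's inequality. Outside a rare event, the total number of announcements is $O(M'+\Lambda)=O(\Lambda\log\sigma)$.

Communication occurs only when an epoch starts, an arm is announced, or an epoch ends. This bounds the number of rounds. In the message-passing model, each such event takes $O(s)$ messages.

In the broadcast model, an announcement or an ending takes one message. Finding the champion takes $X+1$ messages, where $X$ is the number of records among at most $\sigma$ values in random order. For distinct values, the $r$-th is a record with probability $1/r$, independently of the others, and ties can only reduce the count. Hence
$$\mathbb E2^X\le\prod_{r\le\sigma}(1+1/r)=\sigma+1 .$$
By Markov's inequality again, outside a rare event there are $O(M'\log\sigma+\Lambda)=O(\Lambda\log^2\sigma)$ records in total.

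It remains to check that each message fits in $O(1)$ words. The only real numbers sent are the scores $\ln(w_i/F_i)$, which we round to multiples of $e^{-\Lambda}$. The top score exceeds all others by more than $\zeta$ with probability
$$\sum_i\frac{w_i}{w_i+e^\zeta(W-w_i)}\ge e^{-\zeta}\ge1-\zeta .$$
So in each epoch it is rare that rounding changes the champion. We always have $|\ln w_i|=O(T)$, and $|\ln F_i|\le\Lambda$ outside two rare events per arm and epoch. Each rounded score and the exponent of $\vartheta$ therefore take $O(\Lambda)$ bits. ∎

### B.5 Lower Bound Proofs

A *stage of length $m\ge n$* is the following random input. Draw an arm $I$ uniformly, and let $\beta=\frac1{16}\sqrt{n/m}$. For $m$ days, the costs are independent Bernoulli variables, with mean $\frac12-\beta$ for $I$ and mean $\frac12$ for the other arms. The next lemma adapts the argument of Auer et al. (2002).

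**Lemma B.4.** *Suppose that a stage is drawn independently of the past. Let $P_j$ be the probability that server $j$ receives a message on a night between two days of the stage. Then the expected excess of server $j$ over $I$ during the stage is at least $\beta m(3/8-P_j)$.*

*Proof.* Fix all coins of the protocol and the history before the stage. Consider an isolated copy of server $j$, which starts from the same state and receives no messages. It is a deterministic single-player bandit algorithm that does not depend on $I$. Let $N_i$ be its number of pulls of arm $i$.

Let $\mathbb E_0$ denote expectation when all means are $\frac12$. We have $\mathrm{KL}(\frac12\,\|\,\frac12-\beta)\le4\beta^2$. The chain rule and Pinsker's inequality give
$$\mathbb E[N_i\mid I=i]\le\mathbb E_0N_i+m\sqrt{2\beta^2\,\mathbb E_0N_i}.$$
Averaging over $i$ and using $\sum_i\mathbb E_0N_i=m$, we get
$$\mathbb EN_I\le m/n+m\beta\sqrt{2m/n}\le5m/8 .$$

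The real server acts like its isolated copy unless it receives a message. So it pulls $I$ at most $5m/8+mP_j$ times in expectation. Every other pull costs $\beta$ more than $I$ in expectation. ∎

*Proof of Theorem 5.2.* Let $m_1=\lfloor T/256^L\rfloor$, and for $1\le r\le L$ let
$$m_r=256^{r-1}m_1,\qquad D_r=\tfrac1{16}\sqrt{nm_r}.$$
Then $\sum_rm_r\le T$ and $\sum_{r'<r}D_{r'}\le D_r/15$. The choice of $L$ and the assumption $RT\ge n$ give
$$T/256^L\ge512^2R^2T^2/n\ge512^2n .$$
Hence $m_1\ge n$ and $D_1\ge16RT$.

Let $\mu_r$ be the input distribution consisting of independent stages of lengths $m_1,\dots,m_r$, followed by zero costs. Let $\bar P_r$ be the average over servers of the probability $P_j$ for stage $r$. It is the same under $\mu_r$ and $\mu_L$, because these distributions agree through stage $r$.

Under $\mu_r$, compare the servers with the hidden arm of stage $r$. In an earlier stage $r'$, a server's expected cost is at least $m_{r'}/2-D_{r'}$, while that arm's expected cost is at most $m_{r'}/2$. Together with Lemma B.4, this gives
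$$\frac{D_r}{16}\ge RT\ge D_r\Big(\frac38-\bar P_r\Big)-\frac{D_r}{15}.$$
Therefore $\bar P_r\ge1/5$ for every $r$.

Under $\mu_L$, the expected number of rounds is thus at least $\sum_r\bar P_r\ge L/5$. The expected number of point-to-point messages is at least $s\sum_r\bar P_r\ge sL/5$. Each bound then holds for some fixed cost sequence. ∎

*Proof of Theorem 5.3.* The scheduled rounds split the horizon into at most $B+1$ intervals with no communication inside them. One of these has length $m\ge T/(B+1)\ge n$. Place a stage there and zero costs elsewhere. Lemma B.4 with $P_j=0$ gives $RT\ge\frac3{128}\sqrt{nm}$. ∎

## C Comparison with the Closest Work

**Jia et al. (2024) and Woodruff and Zhou (2026).** In their problem the local costs differ between servers, each server sees its entire local cost vector, and the coordinator makes the decision. In ours the costs are common, the feedback is bandit, and every server makes its own decision. The results are incomparable. In particular, Jia et al. consider adaptive adversaries, whereas Lemma B.3 needs an oblivious one.

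Step 2 of Algorithm 1 is their combination of exponential scaling and random-order records. The new use of the scaling is in Step 3. A single draw of the exponentials serves for a whole epoch, and inequality (4) controls both the unobserved total weight and the number of announcements.

**Kanade et al. (2012).** Their algorithm earns negative regret in randomly chosen blocks of full communication and uses it to offset losses in the other blocks. We borrow the idea that negative regret can pay for silence. In our protocol it is earned locally, after a one-word announcement, and it accumulates across scales until communication can stop altogether.

***A Few Experts Suffice* (2026).** That work shows that a short list of experts is enough for a centralized learner. Here no party sees the costs of more than one arm per day, and each observation of an unlisted arm is charged to the regret of the server that makes it. Lemma B.1 makes those observations affordable, and Lemma B.3 builds the list without ever collecting them.
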